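# OPTIMAL EXPONENTS OF EXACT PENALTIES FOR RANK CONSTRAINED MATRIX OPTIMIZATION WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

On the unit spectral ball, a rank constraint can be replaced by an exact penalty on the trailing singular values. Linear side constraints can destroy this exactness, and we study which powers of the singular values restore it. First, for $m\times n$ matrices with $m\ge n$ and rank bound $r$, we prove exactness on every polyhedral section of the ball. No constraint qualification is needed, and the exponent is independent of the number of constraints. Second, we construct instances that limit the exponent. For polytopes inside the ball, the best exponent lies between $(33m/n)^{-r(n-r)}$ and $\max\{\lfloor m/n\rfloor,2^{1/22}\}^{-r(n-r)}$. Third, we show that an active norm constraint changes the answer: for $m=n=r+1$, it drops from $2^{-\Theta(n)}$ to $2^{-\Theta(n^2)}$. Finally, we obtain two-sided estimates for the Hölder error bound exponent of rank constrained affine sets.

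**Keywords:** low rank, exact penalty, error bound, Łojasiewicz exponent, matrix factorization.

## 1. Introduction

Low-rank models often come with linear side information, such as prescribed entries, sign restrictions, row sums or a Hankel structure. Let $1\le r<n\le m$. We study the problem

$$\min\ f(X)\quad\text{subject to}\quad \operatorname{rank}(X)\le r,\quad X\in\mathcal D:=\mathcal P\cap\bar{\mathcal C}, \tag{1}$$

where

$$\bar{\mathcal C}=\{X\in\mathbb R^{m\times n}:X^TX\preceq I_n\},\qquad \mathcal P=\{X:\langle A_i,X\rangle\le\beta_i\ \text{for all } i\}.$$

The polyhedron $\mathcal P$ may have any finite number of constraints. The feasible set $\Omega$ of (1) is assumed nonempty, and $f$ is $L_f$-Lipschitz on $\mathcal D$. All distances refer to the Frobenius norm.

Let $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$, and let $r<d\le n$. Following Zhang *et al.* (2025), we consider three penalty models:

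$$\min_{X\in\mathcal D}\ f(X)+\mu\sum_{i=r+1}^n g(\sigma_i(X)), \tag{2}$$

$$\min_{X\in\mathcal D}\ f(X)+\mu\inf\Big\{\sum_{i=r+1}^d g(|\lambda_i|):X=\sum_{i=1}^d\lambda_iu_iv_i^T,\ \|u_i\|_2=\|v_i\|_2=1\Big\}, \tag{3}$$

$$\min_{UV^T\in\mathcal D}\ f(UV^T)+\mu\sum_{i=r+1}^d\big[g_1(\|U_{:,i}\|_2)+g_2(\|V_{:,i}\|_2)\big]. \tag{4}$$

In (4), the factors have $d$ columns and we assume $g(x)=\min\{g_1(a)+g_2(b):ab=x,\ a,b\ge0\}$. Minimizers of (4) are identified with their products $UV^T$.

For $\mathcal P=\mathbb R^{m\times n}$, Theorem 2 of Zhang *et al.* (2025) states that (1) and (2) have the same global minimizers if $g(x)\ge x$ on $[0,1]$ and $\mu>L_f$. They reach (3) and (4) by also assuming that $g$ is increasing and concave and that $g(e^t)$ is convex. Liu *et al.* (2020) had proved exactness on a semidefinite box.

Side constraints change the situation. On the segment $X(t)=\frac12\left(\begin{smallmatrix}1&t\\ t&0\end{smallmatrix}\right)$ with $|t|$ small, $\sigma_2(X(t))$ has order $t^2$. Hence, for $r=1$, the choice $g(x)=x$ is not exact for the objective $1-t$, whatever $\mu$ is.

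Existing results on side constraints are of two kinds. The first kind assumes regularity. Bi and Pan (2016) and Qian *et al.* (2021) prove exactness under a calmness condition, which they verify for particular sets. Wang *et al.* (2026) construct a smooth exact penalty for equality constraints under a transversality condition.

The second kind uses Hölder error bounds, which make $g(x)=x^{1/\theta}$ exact for some $\theta$. The closest work is that of Chen *et al.* (2025). For affine sets without the norm constraint, their bound corresponds to $\theta=2\cdot9^{n(m+n-r)-1}$, and they leave its tightening open. General bounds for polynomial systems (Li *et al.*, 2015) are exponential in the number of variables, and so in $r(m+n)$ even after factorization.

We ask how large $\theta$ has to be. Call $g$ *exact for* $\mathcal P$ if, for every Lipschitz $f$ and all sufficiently large $\mu$, problems (1)–(4) have the same global minimizers. Let $\theta_1^*$ be the infimum of those $\theta\ge1$ for which $x^{1/\theta}$ is exact for every polyhedron. Define $\theta_0^*$ in the same way using only polytopes $\mathcal P\subset\bar{\mathcal C}$, for which the norm constraint is redundant. Our main result is

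$$\max\{\lfloor m/n\rfloor,\,2^{1/22}\}^{r(n-r)}\ \le\ \theta_0^*\ \le\ \theta_0:=(33m/n)^{r(n-r)}, \tag{5}$$

$$\max\{\theta_0^*,\,2^{\lfloor (r+1)/8\rfloor^2}\}\ \le\ \theta_1^*\ \le\ \theta_1:=(136m/n)^{rn-r(r-1)/2}. \tag{6}$$

The contributions are the following.

(i) We extend the exact penalty theorem of Zhang *et al.* (2025) to every polyhedron. It holds for all three models, with no monotonicity or concavity assumption on $g$ (Theorems 1 and 2). The number $\theta_0$ is always smaller than that of Chen *et al.* (2025), and is polynomial rather than exponential in $m$.

(ii) We prove the lower bound in (5) (Theorem 3). Thus $\log\theta_0^*=\Theta(r(n-r)\log(2m/n))$ for all $m,n,r$, with absolute constants. For fixed $n$ and $r$, the number $\theta_0^*$ itself has order $m^{r(n-r)}$. We know of no earlier lower bound of this size.

(iii) With the norm constraint, we show that $\log\theta_1^*=\Theta(rn\log(2m/n))$ whenever $r\le n/2$ or $m=O(n)$. In particular, for $m=n=r+1$ we have $\theta_0^*=2^{\Theta(n)}$ but $\theta_1^*=2^{\Theta(n^2)}$.

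Section 2 proves the error bounds and the equivalence of the models. Section 3 proves the lower bounds. Section 4 gives two applications, and Section 5 states what remains open. Appendix A contains the proof of an analytic lemma.

## 2. Proposed penalty model

We first bound the distance to the feasible set by a power of the trailing singular values. We then choose $g$ accordingly.

### 2.1. Error bounds.

Let $\mathcal R$ be the set of matrices of rank at most $r$, and put

$$\rho(X)=\operatorname{dist}(X,\mathcal R)=\Big(\sum_{i>r}\sigma_i(X)^2\Big)^{1/2},\qquad k=r(n-r).$$

Theorem 1 needs one definition and two lemmas.

**Definition 1.** For a polynomial $H$ in $\nu$ variables, $\Delta(H)$ is the largest number of nonsingular complex solutions of $\nabla H(z)=\ell(z)$, taken over all affine maps $\ell:\mathbb C^\nu\to\mathbb C^\nu$. A solution is nonsingular if the Jacobian of $\nabla H-\ell$ is invertible there.

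**Lemma 1.** (Two-homogeneous Bézout theorem; Morgan and Sommese, 1987) *Consider $N_1+N_2$ polynomial equations in $(x,y)\in\mathbb C^{N_1}\times\mathbb C^{N_2}$, where the $i$-th has bidegree at most $(d_i,d_i')$. The number of isolated solutions is at most the coefficient of $s^{N_1}t^{N_2}$ in $\prod_i(d_is+d_i't)$.*

Suppose that $N_1$ equations have bidegree at most $(1,\delta)$ and the other $N_2$ at most $(2,\delta)$. The bound is then

$$\delta^{N_2}\sum_j2^j\binom{N_1}j\binom{N_2}j\le(2\delta)^{N_2}\binom{N_1+N_2}{N_2}\le\Big(2\delta e\,\frac{N_1+N_2}{N_2}\Big)^{N_2}. \tag{7}$$

In particular, (7) bounds $\Delta(H)$ when $H$ has bidegree at most $(2,\delta)$ with $\delta\ge1$.

The *slope* of a function $h$ on a set $\mathcal S$ is

$$|\nabla h|(z)=\limsup_{\mathcal S\ni z'\to z}\frac{(h(z)-h(z'))_+}{\|z-z'\|}.$$

**Lemma 2.** *Let $h\ge0$ be continuous on a closed subset $\mathcal S$ of a Euclidean space. Let $\mathcal H$ be a finite set of real polynomials and $\Delta=\max_{H\in\mathcal H}\Delta(H)$. Suppose that for each $z\in\mathcal S$ there are $H\in\mathcal H$ and a real point $\hat z$ with*

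$$h(z)=H(\hat z),\qquad |\nabla h|(z)\ge\|\nabla H(\hat z)\|,$$

*where $\hat z$ stays bounded when $z$ does. Then for each bounded $\mathcal K\subset\mathcal S$ there are $C,\epsilon>0$ such that every $z\in\mathcal K$ with $h(z)\le\epsilon$ lies within $Ch(z)^{1/(\Delta+1)}$ of a zero of $h$.*

The proof is in Appendix A.

**Theorem 1.** *Let $\mathcal P$ be a polyhedron.*

*(i) If $\mathcal P\cap\mathcal R\ne\emptyset$ and $\mathcal K\subset\mathcal P$ is compact, there is $\kappa$ with $\operatorname{dist}(X,\mathcal P\cap\mathcal R)\le\kappa\rho(X)^{1/\theta_0}$ for all $X\in\mathcal K$.*

*(ii) If $\Omega\ne\emptyset$, there is $\kappa$ with $\operatorname{dist}(X,\Omega)\le\kappa\rho(X)^{1/\theta_1}$ for all $X\in\mathcal D$.*

*Proof.* The distances are bounded, so it suffices to treat small $\rho=\rho(X)$. Let $X_r$ be a rank-$r$ truncation of an SVD of $X$. Take an $r\times n$ matrix of full rank whose row space contains that of $X_r$, and select an $r\times r$ minor of largest modulus. By Cramer's rule, after a column permutation,

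$$X_r=U\,(I_r\ \ B),\qquad B\in\mathbb R^{r\times(n-r)},\quad |B_{ij}|\le1.$$

Here $U$ consists of $r$ columns of $X_r$, so it is bounded. There are finitely many permutations, and we may treat each separately. Assume it is the identity.

*Part (i), $r\le n/2$.* Put

$$h_0(U,B)=\sum_i\big(\langle A_i,U(I_r\ \ B)\rangle-\beta_i\big)_+^2.$$

This function is $C^1$. At each point it has the same value and gradient as

$$H_J=\sum_{i\in J}\big(\langle A_i,U(I_r\ \ B)\rangle-\beta_i\big)^2,$$

where $J$ is the set of violated constraints. Each $H_J$ has bidegree at most $(2,2)$ in $(U,B)$. By (7),

$$\Delta(H_J)\le\Big(4e\Big(1+\frac m{n-r}\Big)\Big)^k\le(12e\,m/n)^k\le\theta_0.$$

Since $X\in\mathcal P$, we have $h_0=O(\rho^2)$ at the pair representing $X_r$. Lemma 2 gives a zero $(U',B')$ of $h_0$ at distance $O(\rho^{2/(\theta_0+1)})=O(\rho^{1/\theta_0})$. The matrix $U'(I_r\ \ B')$ belongs to $\mathcal P\cap\mathcal R$ and lies within $O(\rho^{1/\theta_0})$ of $X$.

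*Part (i), $r>n/2$.* We parametrize the kernel instead. On $\mathcal S=\mathcal P\times\mathbb R^{r\times(n-r)}$ put

$$h(X,B)=\|XN_B\|_F^2,\qquad N_B=\begin{pmatrix}-B\\ I_{n-r}\end{pmatrix}.$$

Since $X_rN_B=0$, the starting value of $h$ is $O(\rho^2)$. Every zero of $h$ has its first component in $\mathcal P\cap\mathcal R$.

For each face of $\mathcal P$, including $\mathcal P$ itself, parametrize its affine hull isometrically by $\xi\mapsto X(\xi)$. Define

$$H(\xi,R,B)=2\langle R,X(\xi)N_B\rangle-\langle R,R\rangle,\qquad R\in\mathbb R^{m\times(n-r)}.$$

Every point of $\mathcal P$ is in the relative interior of some face. For that face and $R=X(\xi)N_B$, we have $H=h$ and $\nabla_RH=0$. Moreover, $\nabla_{(\xi,B)}H$ is the gradient of $h$ along the face. Hence the hypotheses of Lemma 2 hold.

It remains to count nonsingular solutions of $\nabla H=\ell$. They persist under small perturbations of $\ell$, so we may assume that the $(\xi,\xi)$ block of the linear part of $\ell$ is invertible. The vector $\nabla_\xi H$ does not involve $\xi$. The corresponding equations therefore express $\xi$ as a polynomial of bidegree at most $(1,1)$ in $(R,B)$.

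After substitution, the $m(n-r)$ equations for $\nabla_RH$ have bidegree at most $(1,2)$. The $k$ equations for $\nabla_BH$ have bidegree at most $(2,1)$. Thus (7) gives

$$\Delta(H)\le\big(4e(1+m/r)\big)^k\le\theta_0,$$

and Lemma 2 proves (i).

*Part (ii).* Let $\Gamma=I_r+BB^T$. The matrix $U(I_r\ \ B)$ lies in $\bar{\mathcal C}$ if and only if $U^TU\preceq\Gamma^{-1}$. This holds if and only if, for some $S\in\mathbb R^{r\times r}$,

$$\Psi(U,S,B):=\Gamma(U^TU+S^TS)\Gamma-\Gamma=0.$$

As $X_r\in\bar{\mathcal C}$, such an $S$ exists at the starting point, and $S^TS\preceq I_r$. So $h=h_0+\|\Psi\|_F^2$ is $O(\rho^2)$ there, and its zeros represent points of $\Omega$.

With a symmetric $r\times r$ variable $\Lambda$, use the polynomials

$$H=H_J+2\langle\Lambda,\Psi\rangle-\langle\Lambda,\Lambda\rangle.$$

At $\Lambda=\Psi$ they reproduce the value and gradient of $h$. They have degree at most 2 in the $(m+r)r$ variables $(U,S)$. They have degree at most 5 in the $k'=rn-r(r-1)/2$ variables $(B,\Lambda)$. Now $k'\ge rn/2$, and

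$$(m+r)r+k'=mr+rn+r(r+1)/2\le5mr/2.$$

By (7), $\Delta(H)\le(50e\,m/n)^{k'}\le\theta_1$. Lemma 2 gives (ii) as before. ■

### 2.2. Equivalence between (1) and (2)–(4).

Suppose that $\theta\ge1$ and

$$\operatorname{dist}(X,\Omega)\le\kappa\rho(X)^{1/\theta}\qquad\text{for all }X\in\mathcal D. \tag{8}$$

By Theorem 1, we may take $\theta=\theta_1$ for every polyhedron, and $\theta=\theta_0$ if $\mathcal P\subset\bar{\mathcal C}$. Without side constraints, SVD truncation gives $\theta=\kappa=1$.

**Theorem 2.** *Assume (8), and let $g(x)\ge\min\{x,1\}^{1/\theta}$ for $x\ge0$. For every $\mu>\kappa L_f$, problems (1)–(4) have the same optimal value and the same global minimizers. In particular, $\theta_0^*\le\theta_0$ and $\theta_1^*\le\theta_1$.*

*Proof.* Let $X=\sum_i\lambda_iu_iv_i^T\in\mathcal D$ with unit vectors $u_i,v_i$. Let $j$ be the number of indices $i>r$ with $|\lambda_i|>1$. Deleting the other terms with $i>r$ leaves a matrix of rank at most $r+j$. The Eckart–Young theorem and $\sigma_i(X)\le1$ give

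$$\rho(X)\le j+\Big(\sum_{i>r+j}\sigma_i(X)^2\Big)^{1/2}\le\sum_{i>r}\min\{|\lambda_i|,1\}.$$

Since $x^{1/\theta}$ is subadditive, $\rho(X)^{1/\theta}\le\sum_{i>r}g(|\lambda_i|)$. Hence the penalty in each of (2)–(4) is at least $\rho(X)^{1/\theta}$. For (4), take $\lambda_i=\|U_{:,i}\|_2\|V_{:,i}\|_2$.

The usual exact penalization argument now applies. By (8) and Lipschitz continuity, each penalized objective is at least

$$f(X)+\mu\rho(X)^{1/\theta}\ \ge\ \min_\Omega f+(\mu-\kappa L_f)\rho(X)^{1/\theta}.$$

For $X\in\Omega$, the penalties in (2) and (3) vanish, and so does the penalty in (4) for a suitable factorization. Thus all optimal values equal $\min_\Omega f$, and they are attained exactly at the minimizers of (1). ■

The case $\theta=\kappa=1$ contains Theorem 2 of Zhang *et al.* (2025), because (2) uses $g$ only on $[0,1]$. It also shows that their additional conditions on $g$ are not needed for the exactness of (3) and (4). A convenient choice is $g(x)=x^p$ and $g_1(x)=g_2(x)=x^{2p}/2$ with $0<p\le1/\theta$.

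## 3. Optimality of the exponent

We now construct polytopes that stay very close to $\mathcal R$ along a curve, although the feasible set is a single point.

**Definition 2.** A polyhedron $\mathcal P$ has *contact of order* $\vartheta$ if there is a continuous curve $X(t)\in\mathcal D$, $0\le t\le t_0$, with $t_0>0$, such that one fixed entry of $X(t)$ equals $t/2$ and

$$\Omega=\{X(0)\},\qquad \operatorname{rank}X(t)\le r+1,\qquad \sigma_{r+1}(X(t))=O(t^\vartheta).$$

**Lemma 3.** *Let $\mathcal P$ have contact of order $\vartheta$. There is an affine $f$ with the following property. If $\liminf_{x\downarrow0}g(x)/x^{1/\vartheta}=0$, then for every $\mu>0$ the solution of (1) minimizes none of (2)–(4).*

*Proof.* Let $f$ be one minus the distinguished entry. Choose $x_j\downarrow0$ with $g(x_j)/x_j^{1/\vartheta}\to0$. The function $\sigma_{r+1}(X(t))$ is continuous and vanishes only at $t=0$. For large $j$ it therefore equals $x_j$ at some $t_j>0$, and $g(x_j)/t_j\to0$.

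Using an SVD of $X(t_j)$, each model attains a value at most $1-t_j/2+\mu g(x_j)$. This is less than 1 for large $j$, whereas every value at $X(0)$ is at least 1. ■

### 3.1. Repeated powers in one matrix product.

Chains $x_{s+1}=x_s^{q+1}$ are the classical source of poor error bounds (Kollár, 1999; Sturm, 2000). Placed on a diagonal, such a chain has length at most $n$. We need one link for every entry of a matrix. The index pattern below is adapted from Strassen's (1987) degeneration of matrix multiplication to independent scalar products. We keep the unwanted cross terms and order the entries so that these terms are negligible.

**Lemma 4.** *Let $a,b,q\ge1$ be integers, $l=a+b-1$ and $\vartheta=(q+1)^{ab}$. There are an entry $\omega(Y)$ of $Y\in\mathbb R^{ql\times b}$ and linear maps*

$$D(t,Y)\in\mathbb R^{ql\times a},\qquad E(t,Y)\in\mathbb R^{a\times b}$$

*with the following properties. Neither map depends on $\omega(Y)$, and $E_{11}=t$. Near the origin, the solutions of $Y=DE$ form an analytic curve $(t,Y(t))$ with $Y(0)=0$ and*

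$$\omega(Y(t))=t^\vartheta(1+O(t)).$$

*Proof.* For $y\in\mathbb R^{a\times b}$, define $T(y)\in\mathbb R^{l\times a}$ by $T(y)_{i+j-1,i}=y_{ij}$, with all other entries zero. For $W\in\mathbb R^{l\times b}$, define $\Pi(W)\in\mathbb R^{a\times b}$ by $\Pi(W)_{ij}=W_{i+j-1,j}$. Put $y*x=\Pi(T(y)x)$. Then

$$(y*x)_{ij}=\sum_\delta y_{i+\delta,\,j-\delta}\;x_{i+\delta,\,j},$$

where the sum is over admissible indices.

Number the entries column by column, by $s=i+a(j-1)$. The term $\delta=0$ is $y_sx_s$. If $\delta>0$, the $x$-factor has index greater than $s$. If $\delta<0$, the $y$-factor has index greater than $s$.

Let $x^{[1]}=x$ and $x^{[j+1]}=x^{[j]}*x$. By induction on $j$, the polynomial $x_s^{[j]}$ is homogeneous of degree $j$ and

$$x_s^{[j]}\equiv x_s^{\,j}\pmod{x_{s+1},\dots,x_{ab}}. \tag{9}$$

Split $Y$ into blocks $Y_1,\dots,Y_q\in\mathbb R^{l\times b}$. In the single-index notation, set

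$$E_1=t,\qquad E_{s+1}=\Pi(Y_q)_s\quad(s<ab),\qquad \omega(Y)=\Pi(Y_q)_{ab}.$$

Let $D$ be the vertical stack of $T(E),T(\Pi(Y_1)),\dots,T(\Pi(Y_{q-1}))$. The product $DE$ is homogeneous quadratic in $(t,Y)$, so the implicit function theorem gives the curve $Y(t)$.

On this curve write $x=E$ and $x_{ab+1}=\omega(Y)$. Then $x=O(t)$ and $\Pi(Y_j)=x^{[j+1]}$. By (9), $x_{ab+1}=x_{ab}^{q+1}$ and

$$x_{s+1}=x_s^{q+1}+O\Big(|t|\max_{s<s'\le ab}|x_{s'}|\Big),\qquad s<ab.$$

We use downward induction on $s$, with $|t|$ small. Suppose that the maximum equals $|x_{s+1}|$, which is trivial for $s=ab-1$. Then $x_{s+1}=x_s^{q+1}(1+O(t))$. Hence $|x_{s+1}|\le|x_s|$, which is the hypothesis for the next step. Composing these relations and using $x_1=t$ proves the claim. ■

Two consequences will be used. First, in a small box around the origin, the only solution of $Y=DE$, $\omega(Y)=0$ is $(0,0)$. Second, let $\bar Y(t)$ be $Y(t)$ with the entry $\omega$ replaced by zero. At $(t,\bar Y(t))$, the matrix $Y-DE$ has at most one nonzero entry.

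### 3.2. Construction of the polytopes.

Below, $\oplus$ denotes a block diagonal sum. All matrices are padded with zeros to size $m\times n$.

**Lemma 5.** *Let $a,b,q\ge1$ be integers and $l=a+b-1$.*

*(i) If $a\le r$, $b\le n-r$ and $ql\le m-r$, some polytope $\mathcal P\subset\bar{\mathcal C}$ has contact of order $(q+1)^{ab}$.*

*(ii) If $2a+l\le r$ and $b\le n-r$, some polytope $\mathcal P\subset\bar{\mathcal C}$ has contact of order $2^{ab}$.*

*(iii) If $8a-1\le r$, some polytope has contact of order $2^{a^2}$.*

*Proof.* Write $R=Y-DE$.

(i) Consider the affine map

$$X(t,Y)=\frac12\left[\begin{pmatrix}I_a&E\\ D&Y\end{pmatrix}\oplus I_{r-a}\right].$$

A Schur complement gives

$$\operatorname{rank}X(t,Y)=r+\operatorname{rank}R. \tag{10}$$

Let $\mathcal P$ be the image of a small box centered at the origin of the subspace $\omega(Y)=0$. The matrix $X(0,0)$ has spectral norm $1/2$, so $\mathcal P\subset\bar{\mathcal C}$. By (10) and Lemma 4, $\Omega=\{X(0,0)\}$.

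The matrix $X(t,\bar Y(t))$ belongs to $\mathcal P$, has rank at most $r+1$, and has an entry $t/2$. It differs from the rank-$r$ matrix $X(t,Y(t))$ by $O(t^\vartheta)$. This is the required curve.

(ii) Take $q=1$ and put

$$M=\begin{pmatrix}0&I_a&D^T\\ I_a&0&0\\ D&0&I_l\end{pmatrix},\qquad N=\begin{pmatrix}0\\E\\Y\end{pmatrix},\qquad X(t,Y)=\frac12\left[\begin{pmatrix}M&N\\N^T&0\end{pmatrix}\oplus I_{r-2a-l}\right].$$

The matrix $M$ is invertible, and $M^{-1}N$ is the vertical stack of $E$, $-D^TR$ and $R$. Hence $N^TM^{-1}N=R^TR$. Over the reals, $R^TR$ and $R$ have the same rank, so (10) holds. The rest of the proof of (i) applies unchanged.

(iii) Here the norm constraint encodes a primal–dual pair of semidefinite constraints, and the rank constraint forces their duality gap to vanish.

Take $q=1$, $b=a$ and $c=l+b=3a-1$. For a symmetric $c\times c$ matrix $Z$, let $Y$ be its upper right $l\times b$ block. Put

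$$W=(D^T\ \ E)=tW_0+\mathcal W(Z)\in\mathbb R^{a\times c},$$

where $W_0$ is constant and $\mathcal W$ is linear. The upper right block of $W^TW$ is $DE$.

Introduce further variables $V\in\mathbb R^{a\times c}$ and a symmetric $S\in\mathbb R^{a\times a}$. Let $\mathcal W^*$ be the adjoint of $\mathcal W$, which takes symmetric values, and set $G=I_c+2\mathcal W^*(V)$. Define

$$P=\begin{pmatrix}I_a&W\\W^T&Z\end{pmatrix},\quad Q=\begin{pmatrix}S&-V\\-V^T&G\end{pmatrix},\quad K=\begin{pmatrix}1&t\\2\langle V,W_0\rangle&\operatorname{tr}S+\operatorname{tr}Z\end{pmatrix}.$$

These matrices are affine in $(t,Z,V,S)$. The terms $\langle V,\mathcal W(Z)\rangle$ cancel in $\langle P,Q\rangle$, so

$$\langle P,Q\rangle=\operatorname{tr}S+\operatorname{tr}Z-2t\langle V,W_0\rangle=\det K. \tag{11}$$

Let $\mathcal P$ be the image of a small box centered at the origin of the subspace $\omega(Y)=0$ under

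$$X=(I-\tfrac12P)\oplus(I-\tfrac12Q)\oplus\tfrac12K\oplus\tfrac12I_{r-8a+1}.$$

Before padding, this matrix is $(r+1)\times(r+1)$. On the box, $G\succ0$, and the eigenvalues of $P$ and $Q$ are close to 0 or 1. Therefore

$$X\in\bar{\mathcal C}\iff P,Q\succeq0,\qquad\quad \operatorname{rank}X\le r\iff\det K=0.$$

Suppose $X\in\Omega$. Both summands in

$$P=(I_a\ \ W)^T(I_a\ \ W)+\big(0\oplus(Z-W^TW)\big) \tag{12}$$

are positive semidefinite. By (11), $\langle Z-W^TW,G\rangle=0$, and so $Z=W^TW$. Hence $Y=DE$, and Lemma 4 gives $t=0$ and $Y=0$. It follows that $W=0$ and $Z=0$. Finally, (11) gives $\operatorname{tr}S=0$, and $Q\succeq0$ forces $S=0$ and $V=0$. Thus $\Omega$ is a single point.

To construct the curve, let $t\ge0$ be small. Evaluate $W$ at $(t,Y(t))$ and put $\omega=\omega(Y(t))\ge0$. Let $(i,j)$ be the position of the entry $\omega(Y)$ in $Z$. With $w=e_i-e_j$, a difference of standard basis vectors, set

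$$Z=W^TW+\omega\,ww^T.$$

The upper right block of $Z$ is $\bar Y(t)$. Hence the linear constraint holds, $W=tW_0+\mathcal W(Z)$, and $P\succeq0$.

Since $W=O(t)$, the linear equation $V=W(I_c+2\mathcal W^*(V))$ has a unique solution. It is continuous in $t$ and is $O(t)$. With $S=WGW^T$ we obtain

$$Q=\begin{pmatrix}-W\\ I_c\end{pmatrix}G\begin{pmatrix}-W\\ I_c\end{pmatrix}^T\succeq0.$$

The first summand in (12) is orthogonal to $Q$. So $\det K=\omega\,w^TGw=O(t^\vartheta)$, where $\vartheta=2^{a^2}$. Since $\sigma_1(K)\ge1$, we get $\sigma_{r+1}(X)\le\sigma_2(K)\le|\det K|$, as required. ■

**Theorem 3.** *For all $1\le r<n\le m$, there is a polytope $\mathcal P\subset\bar{\mathcal C}$ with contact of order*

$$\vartheta\ge\max\{\lfloor m/n\rfloor,\,2^{1/22}\}^{r(n-r)}.$$

*If $r\ge7$, there is also a polytope with contact of order $\vartheta=2^{\lfloor(r+1)/8\rfloor^2}$. In either case, no $g$ with $\liminf_{x\downarrow0}g(x)/x^{1/\vartheta}=0$ is exact for that polytope. Consequently, (5) and (6) hold.*

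*Proof.* If $m\ge2n$, use Lemma 5(i) with $a=r$, $b=n-r$ and $q=\lfloor m/n\rfloor-1$. Then $ql\le m-n$, and $\vartheta=\lfloor m/n\rfloor^k$.

If $m<2n$, it suffices to obtain $\vartheta\ge2^{k/22}$. We take $q=1$ and distinguish three cases.

- If $r\le n/2$, use Lemma 5(i) with $a=\lceil r/2\rceil$ and $b=\lceil(n-r)/2\rceil$. Then $l\le2b-1\le m-r$ and $ab\ge k/4$.
- If $r>n/2$ and $r\ge6$, use Lemma 5(ii) with $a=\lfloor r/6\rfloor\ge r/11$ and $b=\lceil(n-r)/2\rceil\le r/2$. Then $2a+l\le r$ and $ab\ge k/22$.
- If $n/2<r\le5$, then $k\le20$. Lemma 5(i) with $a=b=1$ gives $\vartheta=2$.

The second polytope comes from Lemma 5(iii) with $a=\lfloor(r+1)/8\rfloor$. Lemma 3 gives the failure of exactness, and hence the lower bounds in (5) and (6). The upper bounds are in Theorem 2. ■

## 4. Applications

### 4.1. Rank constrained affine feasibility.

Let $\mathcal P=\{X:\mathcal A(X)=\beta\}$ meet $\mathcal R$, where $\mathcal A$ is linear. Projection onto $\mathcal P$ moves $X$ by $O(\|\mathcal A(X)-\beta\|_2)$, and $\rho$ is 1-Lipschitz. Theorem 1(i) therefore gives, on each compact set,

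$$\operatorname{dist}(X,\mathcal P\cap\mathcal R)\le\kappa\big(\rho(X)+\|\mathcal A(X)-\beta\|_2\big)^{1/\theta_0}.$$

This improves Proposition 3.6 of Chen *et al.* (2025).

The polytopes of Lemma 5(i) and (ii) are neighborhoods of $X(0)$ in their affine hulls. So $X(0)$ is an isolated point of the intersection of such a hull with $\mathcal R$. It follows that $\theta_0$ cannot be replaced here by any number below the left-hand side of (5).

### 4.2. Bilinear inverse problem.

Consider recovering $uv^T$, with $\|u\|_2\|v\|_2\le1$, from finitely many measurements $\beta_i^-\le u^TA_iv\le\beta_i^+$. These are the constraints of (1) with $r=1$. By Theorem 2, $g(x)=x^p$ with $p=(136m/n)^{-n}$ is exact for every consistent set of measurements. By Theorem 3, every $p>\lfloor m/n\rfloor^{-(n-1)}$ fails for some set of measurements.

## 5. Conclusion

The spectral, gauge and factorized penalties remain exact under arbitrary linear constraints once $g$ grows like a sufficiently small power at the origin. For polytopes inside the ball, (5) determines the best power up to an absolute constant in the base, for all dimensions and ranks.

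With an active norm constraint, the logarithms of the bounds in (6) agree up to a constant factor, except when both $r/n\to1$ and $m/n\to\infty$. In that regime a factor of at most $O(\log(2m/n))$ remains open. The constant $\kappa$, and hence the threshold for $\mu$, depends on $\mathcal P$ and is not estimated here.

## Appendix A

### Proof of Lemma 2

We first prove a gradient inequality. The use of the normalized blow-up follows Lejeune-Jalabert and Teissier (2008, Complément 1). The idea of bounding its multiplicities by Bézout numbers appears in the work of Ein and Lazarsfeld (1999). We give the argument in full because Theorem 1 needs the bound in terms of $\Delta(H)$.

**Lemma A1.** *Let $H$ be a real polynomial in $\nu$ variables, $\Delta\ge\Delta(H)$ a positive integer, and $\mathcal K\subset\mathbb R^\nu$ compact. There are $c,\epsilon>0$ such that*

$$\|\nabla H(z)\|\ge c\,|H(z)|^{\Delta/(\Delta+1)}\qquad\text{for all }z\in\mathcal K\text{ with }|H(z)|\le\epsilon.$$

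*Proof.* The case of constant $H$ is trivial. Otherwise, let $\mathcal Z$ be the normalization of the closure of the graph of $z\mapsto[\nabla H(z)]$ in $\mathbb C^\nu\times\mathbb P^{\nu-1}$. The projection $\pi:\mathcal Z\to\mathbb C^\nu$ is proper and surjective, and it is an isomorphism over $\{\nabla H\ne0\}$.

Locally on $\mathcal Z$ we have $\nabla H\circ\pi=\gamma G$, where $\gamma$ is a holomorphic function and $G$ is a nowhere vanishing holomorphic vector. The map $(\pi,[G])$ is the normalization map, so it is finite. The local equations $\gamma=0$ define a divisor with finitely many irreducible components.

Fix a component $\mathcal E$, of multiplicity $\alpha$. A normal variety is smooth in codimension one. Hence at a general point $z_0\in\mathcal E$, both $\mathcal Z$ and $\mathcal E$ are smooth, and the finite map $(\pi,[G])|_{\mathcal E}$ is an immersion. Reorder the variables and absorb a unit into $\gamma$ so that $G=(1,G')$. Choose local coordinates $(u,w)\in\mathbb C\times\mathbb C^{\nu-1}$ with $\gamma=u^\alpha$.

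We claim that $\alpha\le\Delta$. The linear map $(\partial_w\pi,\partial_wG')$ is injective at $z_0$, so $\partial_wG'$ is injective on $\ker\partial_w\pi$. On a complement of this kernel, $A\,\partial_w\pi$ can be prescribed freely by choosing a matrix $A$. We can therefore make $\partial_wG'-A\,\partial_w\pi$ invertible at $z_0$. Put

$$\ell'(z)=G'(z_0)+A(z-\pi(z_0)),\qquad \ell=(1,\ell').$$

For $\tau\ne0$, the pullback of the system $\nabla H=\tau\ell$ is an invertible triangular transform of

$$u^\alpha=\tau,\qquad G'=\ell'\circ\pi.$$

By the implicit function theorem, the second group of equations determines $w$ as a function of $u$. For small $\tau\ne0$ there are thus $\alpha$ nonsingular solutions near $z_0$. They satisfy $\gamma\ne0$, so their images are distinct nonsingular solutions of $\nabla H=\tau\ell$. This proves the claim.

By the chain rule, $d(H\circ\pi)=u^\alpha\sum_iG_i\,d\pi_i$. Hence $H\circ\pi$ equals a constant $c_{\mathcal E}$ on $\mathcal E$. Integration in $u$ shows that $H\circ\pi-c_{\mathcal E}$ vanishes to order at least $\alpha+1$ along $\mathcal E$.

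Choose $\epsilon>0$ so that $2\epsilon$ is smaller than every nonzero $|c_{\mathcal E}|$. On the open set $\{|H\circ\pi|<2\epsilon\}$, the locally defined function $(H\circ\pi)^\Delta/\gamma^{\Delta+1}$ has order at least

$$\Delta(\alpha+1)-(\Delta+1)\alpha=\Delta-\alpha\ge0$$

along every component that meets this set. By normality, it is holomorphic there. Covering the compact set $\pi^{-1}(\mathcal K\cap\{|H|\le\epsilon\})$ by finitely many neighborhoods gives $|H|^\Delta\le C\|\nabla H\|^{\Delta+1}$, as required. ■

*Proof of Lemma 2.* We use the standard slope argument (Azé and Corvellec, 2004). Let $\mathcal K_1$ be the set of points of $\mathcal S$ within distance 1 of $\mathcal K$, and put $\phi=h^{1/(\Delta+1)}$. Apply Lemma A1 to each member of $\mathcal H$. This gives $c,\epsilon>0$ such that $|\nabla\phi|\ge2c$ at every point of $\mathcal K_1$ with $0<h\le\epsilon$. Decrease $\epsilon$ so that $\epsilon^{1/(\Delta+1)}\le c$.

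Let $z\in\mathcal K$ with $h(z)\le\epsilon$, and let $z'$ minimize the coercive function $\phi+c\|\cdot-z\|$ on $\mathcal S$. Then

$$\|z'-z\|\le\phi(z)/c\le1,\qquad h(z')\le\epsilon,\qquad |\nabla\phi|(z')\le c.$$

Thus $z'\in\mathcal K_1$, and the slope estimate forces $h(z')=0$. ■
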